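# Adaptive and Fully Informed Pilot Models Have the Same Delay Margin: Theory for Controllable, Piecewise Smooth Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a pilot model with a reaction delay loses by having to discover plant changes instead of being told about them. The plants are linear, single-input single-output, strictly proper, and controllable and observable at every instant. They belong to a known compact class, vary smoothly at any bounded speed, and undergo sudden changes with a dwell time and a known state reset rule. They may be unstable and nonminimum phase. An *informed* pilot is any causal controller that measures the parameters and the state exactly. It is proved that a pilot who measures only the noisy output and the reference, and whose delay is shorter by an arbitrarily small amount, can approach the decay rate of any informed pilot. The two delay margins are therefore equal. Below this margin, the same holds for the worst-case long-run error in following the crossover model. As an application, an unstable first order plant whose gain drifts in a Denjoy–Carleman ball is shown to be adaptively stabilizable for every delay if and only if the class is quasi-analytic.

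## I. INTRODUCTION

Human operators are kept in control loops largely because they can cope with a vehicle that changes. An operator who meets such a change has two difficulties. The new dynamics must be inferred from the display, and every correction arrives one reaction time late. When control is lost, it matters which difficulty was responsible. If it was the first, automation can help by diagnosing the fault and reporting it. If it was the second, no diagnosis can help.

The crossover model [1] describes the loop that a trained operator forms with a fixed plant. In [2], adaptation rules for changing vehicles are drawn from expert knowledge. In [3], Tohidi and Yildiz derive such rules from the adaptive posicast controller [4]. They prove that an approximation of the crossover model is followed when the plant is constant, the state is measured, and the delay is below a bound that depends on the initial conditions. A model of this kind is placed around an adaptive autopilot in [5], again for sufficiently small delay. The experiments in [3] go further than its theorem. The plant changes both suddenly and gradually, and in the warm-up runs its order changes too. This raises the question of how much reaction delay *any* adaptive pilot can tolerate under such changes.

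For constant plants, globally stable adaptive controllers with delay are given in [6] and [7]. For time-varying plants, the classical results require slow variation [8], fast variation of a known form [9], or stable zero dynamics [10]. The closest works are [11] and [12], in which a periodic controller estimates the parameters and then applies a stabilizing law scheduled on the estimates. In [12], fast variation, persistent jumps and unstable zero dynamics are allowed, for delay-free plants of relative degree one with a single scalar uncertain parameter. In [13], predictors that exploit the dwell time are designed for switched plants with input delay and known modes.

In this paper, adaptation is compared with the whole set of causal controllers that know the parameters and the state up to the present. No linearity, continuity, Lyapunov function or robustness is required of these controllers. For the smooth, controllable and observable plants of Section II, Theorems 1 and 2 show that their stability and tracking performance can be recovered from the noisy output, at an arbitrarily small cost in delay and accuracy. The bounds are global, and linear in the initial state and the disturbance. Thus the delay margin is limited only by the unpredictability of the plant's future, and not by ignorance of its present. The margin is then evaluated for several kinds of uncertainty.

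The proofs draw on universal inputs [14], control with a guide [15], finite controller coverings [16], and predictor feedback [17]. They establish existence, and give no useful estimate of the complexity of the pilot or of its noise gain.

Section II defines the plants and the two kinds of pilot. Section III contains the identification and robustness lemmas, and Section IV proves the main theorems. Sudden and gradual uncertainties are treated in Section V, and Section VI summarizes the results.

## II. PROBLEM STATEMENT

Closing a unity feedback loop around the crossover model $\omega_c e^{-\tau_m s}/s$ gives the reference model

$$\dot y_m(t)=\omega_c\big(r(t-\tau_m)-y_m(t-\tau_m)\big),\tag{1}$$

where $r$ and $y_m$ are zero before time $0$. It is assumed that $0<\omega_c\tau_m<\pi/2$, so that (1) is exponentially stable. The reference $r$ lies in a set $\mathcal S$ of continuous functions on $[0,\infty)$ that is compact under locally uniform convergence and closed under forward time shifts. An example is the set of all references with a given amplitude bound and Lipschitz constant.

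The combined neuromuscular and plant dynamics are

$$\begin{aligned}\dot x_i&=x_{i+1}+b_i(t)v+w_i,\qquad i<n,\\ \dot x_n&=a(t)^Tx+b_n(t)v+w_n,\\ v(t)&=u(t-\tau),\qquad y=x_1,\qquad z=y+\nu,\end{aligned}\tag{2}$$

or, in short, $\dot x=Ax+Bv+w$. Here $u$ is the pilot's command, with $u(t)=0$ for $t<0$, $\tau>0$ is the known delay, and $z$ is the measurement. The disturbance $d=(w,\nu)$ is measurable and locally bounded. Any sufficiently smooth, strictly proper plant whose observability matrix is nonsingular at every instant can be put in this form, by using that matrix as a change of coordinates.

A function $\theta=(a,b):\mathbb R\to\mathbb R^{2n}$ is called a *regime*. As in [18], let $B_0=B$ and $B_{j+1}=AB_j-\dot B_j$.

**Assumption 1.** The regimes belong to a known set $\mathcal R$ and have orders $1\le n\le N$. The regimes and their first $N$ derivatives have a common bound and a common Lipschitz constant. The set $\mathcal R$ is closed under time shifts and locally uniform limits. For every regime, $[B_0,\dots,B_{n-1}]$ is nonsingular at all times.

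None of these bounds needs to be small. By the Arzelà–Ascoli theorem, $\mathcal R$ is compact under locally uniform convergence of $N$ derivatives.

**Assumption 2.** The plant follows a *history*: it starts in some regime, and at each *sudden change* it passes to any regime of $\mathcal R$. Changes are at least $D>0$ apart, and $D=\infty$ means that there are none. At a change,

$$x(t)=J\big(\theta(t^-),\theta(t)\big)\,x(t^-).$$

The matrix function $J$ is known and continuous, preserves $x_1$, and equals the identity when its arguments agree.

For example, $J$ may keep the state, truncating it or padding it with zeros if the order changes. The parameter function of a history is also denoted by $\theta$, and is taken to be right-continuous.

A pilot is a causal rule that produces a locally bounded, measurable command. Two kinds are compared.

An **informed pilot** computes $u(t)$ from $\theta$, $x$ and $r$ on $[0,t]$, and always operates with $d=0$. It *stabilizes at rate* $\alpha>0$ if, without a reference,

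$$|x(t)|+|u(t)|\le Ce^{-\alpha t}|x(0)|\tag{3}$$

for all histories and initial states.

An **adaptive pilot** computes $u(t)$ from $z$ and $r$ on $[0,t]$. It is not told the order, the parameters or the times of the changes. It *stabilizes at rate* $\alpha>0$ if, without a reference,

$$|x(t)|+|u(t)|\le C\Big(e^{-\alpha t}|x(0)|+\sup_{0\le s\le t}e^{-\alpha(t-s)}|d(s)|\Big)\tag{4}$$

for all histories, initial states and disturbances.

The *delay margin* $\tau^*$ is the supremum of the delays at which some informed pilot stabilizes. Throughout, the constants $c$ and $C$ never depend on the history, the initial state, the reference or the disturbance.

## III. RECOVERING THE PLANT FROM ITS OUTPUT

A *scenario* on $[0,T]$ lists the regimes, the change times in $[0,T]$, and an initial state $x(0^-)$ in a given closed ball. There are at most $1+T/D$ changes. The scenarios therefore form a finite disjoint union of compact metric spaces, one for each sequence of orders.

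For $d=0$, the following quantities depend continuously on the scenario and on $v\in L^1$: the output $y$ in the uniform norm, the largest value of $|x|$ including one-sided limits, and the function $\theta$ in $L^2$. For the last of these, $\theta$ is padded with zeros and the order is appended as a component. Uniform continuity of $y$ across changes uses the fact that $J$ preserves $x_1$.

If $v=0$ on $[t-1,t]$, then

$$|x(t)|\le c_0\Big(\|z\|_{L^2[t-1,t]}+\sup_{[t-1,t]}|d|\Big).\tag{5}$$

Indeed, this interval contains a change-free subinterval of length $\min(D,1/2)$. The observability Gramian there is positive definite by the form of (2), and uniformly so by compactness. The growth of the state from that subinterval to time $t$ is uniformly bounded.

A bounded measurable function is called *rough* on an interval if on no subinterval does it agree almost everywhere with a continuous function. An example on $[0,h)$ is

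$$p(t)=\sum_{i\ge1}2^{-i}\,\mathbf 1[t\ge q_i],\tag{6}$$

where the points $q_i$ are dense in $(0,h)$. This function is extended with period $h$.

For any bounded measurable $f$, the sum $f+\eta p$ is rough for all but countably many $\eta$. This is because each interval with rational endpoints admits at most one exceptional $\eta$.

**Lemma 1.** *Let two regimes be driven, without disturbance, by the same rough input $v$ on an open interval. If their outputs agree there, then so do their orders, parameters and states.*

*Proof.* If $f+gv=0$ almost everywhere with $f$ and $g$ continuous, roughness forces $g=0$ and then $f=0$. This fact is used repeatedly.

Mark the second system with bars, and let $n\le\bar n$. If $x_i=\bar x_i$ with $i<n$, differentiation gives

$$x_{i+1}-\bar x_{i+1}+(b_i-\bar b_i)v=0,$$

so $b_i=\bar b_i$ and $x_{i+1}=\bar x_{i+1}$. Differentiating $x_n=\bar x_n$ then gives $b_n=\bar b_n$ and $\ell\bar x=0$. Here $\ell=(a-\bar a)^T$ if $n=\bar n$, and $\ell=(a^T,-1,0,\dots,0)$ otherwise.

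Set $\ell_0=\ell$ and $\ell_{i+1}=\dot\ell_i+\ell_i\bar A$, so that $\ell_i$ is of class $C^{N-i}$. If $\ell_i\bar x=0$ and $i<\bar n$, then $\ell_{i+1}\bar x+\ell_i\bar Bv=0$, and both $\ell_{i+1}\bar x$ and $\ell_i\bar B$ vanish. Hence $\ell_i\bar B_0=0$ for all $i<\bar n$. The identity

$$\tfrac{d}{dt}(\ell_i\bar B_j)=\ell_{i+1}\bar B_j-\ell_i\bar B_{j+1}$$

and induction on $j$ give $\ell_i\bar B_j=0$ for $i+j<\bar n$. Thus $\ell$ annihilates the controllability matrix, and $\ell=0$. It follows that $n=\bar n$ and $a=\bar a$. ∎

Applied between the change times of two scenarios, Lemma 1 shows that a rough input and its output determine the past of $\theta$ and $x$.

An informed pilot may depend discontinuously on these data, so estimates cannot simply be substituted for them. The next lemma removes this obstacle. It concerns a game with finitely many stages and an unknown point $\xi$ of a compact metric space $\Xi$. At stage $k$ an action $u_k$ is chosen, and then an element $O_k(\xi;u_0,\dots,u_k)$ of a normed space is observed. The game is won if $\xi$ belongs to a set $G(u_0,u_1,\dots)$.

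**Lemma 2.** *Suppose that, for each fixed sequence of actions, every $O_k$ is continuous in $\xi$ and $G$ is open. Suppose that some strategy wins for all $\xi$ with exact observations. Then there are $\delta>0$ and a finite decision tree that wins for all $\xi$ when each observation has an arbitrary error of norm at most $\delta$.*

*Proof.* The following claim is proved by induction on the number of remaining stages. Fix the actions already taken. If the rest of the game can be won with exact observations on a compact set $K$, then a finite tree wins it, with some positive error tolerance, on an open set $U\supset K$.

If no stage remains, take $U=G$. Otherwise, take the next action of the exact strategy, and let $O$ be the resulting observation map. For each $o\in O(K)$, the induction hypothesis applies to $K\cap O^{-1}(o)$. It gives an open set $U_o$, a tree, and a tolerance $\delta_o$.

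There is $\varrho_o>0$ such that

$$\operatorname{dist}(\xi,K)<\varrho_o\ \text{ and }\ \|O(\xi)-o\|<3\varrho_o\quad\Longrightarrow\quad\xi\in U_o.$$

Otherwise a convergent subsequence would produce a point of $K\cap O^{-1}(o)$ outside $U_o$.

Cover $O(K)$ by finitely many open balls with centers $o_i$ and radii $\varrho_{o_i}$. Let $\delta$ be the least of the numbers $\varrho_{o_i}$ and $\delta_{o_i}$. Let $U$ consist of the points $\xi$ with $\operatorname{dist}(\xi,K)<\delta$ for which $O(\xi)$ lies in one of these balls.

On receiving an observation $\tilde o$, choose the first $i$ with $\|\tilde o-o_i\|<2\varrho_{o_i}$, or $i=1$ if there is none, and continue with the tree for $o_i$. For $\xi\in U$ and an error at most $\delta$, such an index exists. It satisfies $\|O(\xi)-o_i\|<3\varrho_{o_i}$, so $\xi\in U_{o_i}$. This proves the claim, and the case $K=\Xi$ is the lemma. ∎

## IV. ADAPTIVE PILOT DECISION COMMAND

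**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that an informed pilot with delay $\tau'$ stabilizes at rate $\alpha'$. Then, for all $0<\tau<\tau'$ and $0<\alpha<\alpha'$, an adaptive pilot with delay $\tau$ stabilizes at rate $\alpha$. Its command is smooth, and $|\dot u|$ also obeys the bound (4). In particular, the delay margin of adaptive pilots equals $\tau^*$.*

*Proof.* An informed pilot can simulate an adaptive one, so the last statement follows from the first. Let $h=\tau'-\tau$, and fix $\beta\in(\alpha,\alpha')$.

**Step 1.** A contraction is obtained from exact output data.

For an integer $L$, let $T=Lh+\tau+1$. Consider the scenarios on $[0,T]$ with initial state in the unit ball, with $d=0$, and with $v=0$ on $[0,\tau)$. At time $kh$, for $0\le k<L$, the pilot selects $v$ on

$$I_k=[kh+\tau,\ (k+1)h+\tau).$$

After these intervals the input is zero.

Let $(x^\circ,v^\circ)$ be the run that the informed pilot would produce on the same history if it were started at time $\tau$ from $x(\tau)$. On $I_k$, apply

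$$v=v^\circ+\eta_kp,$$

where $\eta_k\in(0,\eta)$ is selected, as a function of $v^\circ$ on $I_k$, so that $v$ is rough.

This rule needs only the output. For $t\in I_k$ we have $t-\tau'<kh$. If $kh\le\tau$, then $v^\circ=0$ on $I_k$. Otherwise $v^\circ$ on $I_k$ is determined by $x(\tau)$ and by $\theta$ on $[\tau,kh)$. By Lemma 1, these are determined by the earlier inputs and by $y$ on $[0,kh]$.

The difference $x-x^\circ$ is the response to the terms $\eta_kp$. Given $L$, choose $\eta$ so that this difference is at most $e^{-\alpha'Lh}$ at time $T-1$. By (3),

$$\|y\|_{L^2[T-1,T]}\le c\,e^{-\alpha'Lh},$$

with $c$ independent of $L$. Fix $L$ so large that

$$\|y\|_{L^2[T-1,T]}<\frac{q}{4c_0},\qquad q=e^{-\beta T}.\tag{7}$$

**Step 2.** The rule is made finite and tolerant to errors.

Apply Lemma 2. The actions are the input waveforms, the observations are the restrictions of $y$ to $[kh,(k+1)h]$ in $L^2$, and the winning condition is (7). The result is a finite tree with a tolerance $\delta$.

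Replace each of its finitely many waveforms by a smooth one that is compactly supported inside its interval and close to it in $L^1$. The approximation can be made so close that every output changes by less than $\min(\delta/2,\,q/(4c_0))$ in $L^2[0,T]$. The modified tree tolerates errors of size $\delta/2$. Under the inputs that it selects, the disturbance-free output has norm less than $q/(2c_0)$ on $[T-1,T]$.

**Step 3.** The tree is rescaled and repeated.

Let $u=0$ on $[0,1]$, and define

$$T_j=1+jT,\qquad s_j=2c_0\|z\|_{L^2[T_j-1,T_j]},\qquad d_j=\sup_{[T_j-1,T_{j+1}]}|d|.$$

On $[T_j,T_{j+1})$, run the tree on $z/s_j$ and multiply its commands by $s_j$. If $s_j=0$, use the zero command. By construction, $v=0$ on $[T_j-1,T_j+\tau)$. Hence (5) gives $|x(T_j)|\le s_j/2+c_0d_j$. Since the tree is finite,

$$|x(t)|+|u(t)|+|\dot u(t)|\le C\Big(s_j+\sup_{[T_j-1,t]}|d|\Big),\qquad t\in[T_j,T_{j+1}].\tag{8}$$

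By linearity, $z$ differs from the disturbance-free output on this block by at most $Cd_j$. There is therefore $\delta'>0$ such that, when $s_j>0$ and $d_j\le\delta's_j$, the rescaled initial state lies in the unit ball and the rescaled errors are at most $\delta/2$. Step 2 then gives

$$s_{j+1}\le qs_j+Cd_j.\tag{9}$$

In the remaining case $s_j\le d_j/\delta'$, and (9) follows from (8) with a larger $C$.

Finally, $s_0\le C(|x(0)|+\sup_{[0,1]}|d|)$. Iterating (9), and using $\beta>\alpha$ and (8), proves (4) and the bound on $\dot u$. ∎

**Remark 1.** By the small-gain argument in the norm $\sup_te^{\alpha t}|\cdot|$, the bound (4) survives sufficiently small measurable perturbations of $A$ and $B$. The informed pilot need not have any such robustness.

Tracking requires a further idea, since the pauses between blocks in Step 3 would interrupt it. Call a time $t$ *$\sigma$-quiet* if the interval $(t-\sigma,t)$ contains no sudden change. Every time is $0$-quiet.

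**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\tau<\tau^*$, $\tau'>\tau$ and $\gamma,\sigma\ge0$. Suppose that an informed pilot with delay $\tau'$, started from $x(0)=0$, has the following property for some $C'$ and $T_0$. For all histories and all $r\in\mathcal S$, it keeps $|x|\le C'$, and it achieves $|y-y_m|\le\gamma$ at all $\sigma$-quiet times $t\ge T_0$.*

*Then for every $\varepsilon>0$ there are an adaptive pilot with delay $\tau$ and constants $C,\alpha>0$ such that, for all histories, $r\in\mathcal S$, $x(0)$ and bounded $d$,*

$$|x(t)|+|u(t)|\le C\big(1+e^{-\alpha t}|x(0)|+\|d\|_\infty\big)\tag{10}$$

*at all times, and*

$$|y(t)-y_m(t)|\le\gamma+\varepsilon+C\big(e^{-\alpha t}(1+|x(0)|)+\|d\|_\infty\big)\tag{11}$$

*at all $\sigma$-quiet times.*

*Proof.* Choose $h>0$ with $\tau+h<\min(\tau',\tau^*)$. Fix an adaptive pilot from Theorem 1 for the delay $\tau+h$, with some rate $\alpha$, and call it the *stabilizer*. In the loop with delay $\tau$, it needs its measurement only up to time $t-h$ to issue the command at time $t$.

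Let $\eta\in(0,1)$ be small. Choose a multiple $T$ of $h$ with $T>\max(T_0,\sigma,\tau,1/\eta)$. Take it so large that restarting (1) from rest at any time changes $y_m$ by at most $\eta$ once a time $T$ has elapsed.

**Step 1.** A finite planner is constructed.

Let the unknown in Lemma 2 be a scenario on $[0,3T]$ with zero initial state, together with a reference. At stage $k$ the action is the input on $[kh+\tau,(k+1)h+\tau)$. The observation is the restriction of $(\theta,r)$ to $[kh,(k+1)h]$, in $L^2$. The game is won if $\sup|x|<C'+1$, and if $|y-y_m|<\gamma+\eta$ at all $\sigma$-quiet times in $[T,3T]$.

This condition is open, because the pairs of a scenario and a $\sigma$-quiet time form a closed set. With exact observations, the informed pilot can be simulated, since $\tau+h<\tau'$ and the state is determined by $\theta$ and the input. That simulation wins.

Lemma 2 now gives a finite tree with a tolerance $\delta_1$. Smoothing its waveforms as in Theorem 1 does not affect the observations, and weakens the two bounds to at most $C'+2$ and $\gamma+2\eta$. The result is called the *planner*.

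**Step 2.** Overlapping plans are blended.

Start a copy of the planner at each time $t_j=jT$, $j\ge0$, and let $v^j$ be the input that it selects. Let $x^j$ and $y^j$ be the disturbance-free response of the true history to $v^j$ alone, with $x^j(t_j)=0$. These signals are not measured.

The copy is supplied with estimates as follows. At each time $t_j+kh\le t_j+3T$ with $k\ge1$, choose the scenario on $[t_j,t_j+kh]$ whose output under the actual input best fits $z$ in $L^2$. The initial state is restricted to a ball of radius $K$, which is fixed below, and a minimizer exists by compactness. On the most recent interval of length $h$, the fitted parameter function is passed to the planner together with $r$. On the same interval, the estimate $\hat y^j$ is defined as the response of the fitted history to $v^j$ from rest.

Let $\chi_j$ be the triangular function supported on $[t_j+T,t_j+3T]$ with peak value $1$. Then $|\dot\chi_j|\le1/T$, and $\sum_j\chi_j=1$ on $[2T,\infty)$. Feed the stabilizer with $z-\sum_j\chi_j\hat y^j$, which is available with a lag of at most $h$, and call its plant input $v^s$. For $t\ge\tau$, the total input is

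$$v=v^s+\sum_j\chi_jv^j+\eta p.\tag{12}$$

The error $e=x-\sum_j\chi_jx^j$ obeys (2) and the reset rule, in closed loop with the stabilizer. Its disturbances are

$$w+\eta Bp\,\mathbf 1[t\ge\tau]-\sum_j\dot\chi_jx^j\qquad\text{and}\qquad\nu+\sum_j\chi_j(y^j-\hat y^j).\tag{13}$$

The planner is finite, so $v^j$, $\dot v^j$, $x^j$ and $\hat y^j$ have bounds that depend neither on $K$ nor on the quality of the fits. Theorem 1 therefore gives (10). It also gives, for $t>\tau$,

$$|x|+|v|+\big|\tfrac{d}{dt}(v-\eta p)\big|\le K_0\big(1+e^{-\alpha t}|x(0)|+\|d\|_\infty\big),\tag{14}$$

with $K_0$ independent of $K$. Set $K=3K_0$.

**Step 3.** The estimates are shown to be accurate after the transient.

Let $t_a=\alpha^{-1}\ln(1+|x(0)|)$. There is $\delta\in(0,\eta)$ with the following property. If $\|d\|_\infty\le\delta$ and $t_j\ge t_a+T$, then all observations given to copy $j$ have error at most $\delta_1$, and $|y^j-\hat y^j|\le\eta$.

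Suppose that this fails along a sequence with $\|d\|_\infty\to0$. Shift $t_j$ to zero, and pass to a subsequence on which the fitting interval and the plan $v^j$ are fixed. By compactness, the true and the fitted scenarios may be assumed to converge. By (14), the inputs may be assumed to converge uniformly to the sum of a Lipschitz function and $\eta p$, which is rough.

The residual of the true scenario tends to zero, and hence so does that of the best fit. The two limit scenarios thus have the same output. By Lemma 1 they have the same parameter function, and therefore the same response to $v^j$ from rest. By continuity, both estimation errors tend to zero, which is a contradiction.

**Step 4.** The tracking bound is obtained.

Let $\|d\|_\infty\le\delta$ and $t\ge t_a+4T$. Step 3 applies to every copy that is active at such a time. The disturbances (13) are then at most $c\eta$, with $c$ independent of $\eta$. At earlier times they are bounded by a constant. The stabilizer was fixed before $\eta$, so (4) yields

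$$|e(t)|\le c\eta+Ce^{-\alpha t}(1+|x(0)|),$$

again with $c$ independent of $\eta$.

If $t$ is $\sigma$-quiet, each active $y^j$ is within $\gamma+3\eta$ of $y_m$, and so is their convex combination. Taking $(c+3)\eta\le\varepsilon$ gives (11).

If instead $t<t_a+4T$ or $\|d\|_\infty>\delta$, the bracket in (11) is bounded below by a positive constant. Then (11) follows from (10). ∎

**Remark 2.** For fixed $\sigma$ and a fixed model (1), the infimum of the errors $\gamma$ attainable by informed pilots is a nondecreasing function of the delay. Theorem 2 shows that adaptive pilots have the same infimum at each continuity point below $\tau^*$, hence at all but countably many such delays. No assumption on the zeros of the plant is involved.

## V. SUDDEN AND GRADUAL UNCERTAINTIES

Theorems 1 and 2 reduce the adaptive problem to a disturbance-free problem with full information. That problem is now solved in several cases.

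### A. Delay margin under sudden changes

For small $h$, the controllability Gramian of any regime on $[t-h,t]$ is at least $ch^{2N-1}I$. To see this, let $\Phi$ be the transition matrix, and let $f(s)=\zeta^T\Phi(t,s)B(s)$ with $|\zeta|=1$. Then $f^{(j)}(t)=(-1)^j\zeta^TB_j(t)$. By Assumption 1 and compactness, the Taylor polynomial of degree $n-1$ has $L^2$ norm at least $ch^{n-1/2}$, while the remainder has norm $O(h^{n+1/2})$.

Consequently, the minimum-energy input that adds a vector $\zeta$ to the final state satisfies

$$\|v\|_{L^1}\le ch^{1-N}|\zeta|,\qquad\|v\|_\infty\le C_h|\zeta|.\tag{15}$$

Say that $\mathcal R$ has *unique continuation* if two of its regimes that agree on an interval are identical. This holds for constant plants and for real-analytic regimes, such as sigmoidal transitions and band-limited variations.

**Lemma 3.** *Let $\mathcal R$ have unique continuation, let $h$ be small, and let $\tau'$ be a multiple of $h$ with $\tau'+2h<D$. To each regime attach a disturbance-free solution $(x^*_\theta,v^*_\theta)$, bounded by $R$, whose values up to time $t+\tau'+h$ are available at time $t$.*

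*Then an informed pilot with delay $\tau'$ achieves $|x|+|u|\le C(|x(0)|+R)$. At each $(\tau'+2h)$-quiet time $t\ge\tau'+2h$, it achieves $x(t^-)=x^*_\theta(t)$, where $\theta$ is the regime in force just before $t$. If $R=0$, then $x$ and $u$ vanish after time $2\tau'+3h$.*

*Proof.* Let $u=0$ on $[0,h)$. At each time $kh$ with $k\ge1$, unique continuation identifies the regime in force just before $kh$. Predict $x(kh+\tau')$ from $x(kh^-)$ and the pending inputs, as if this regime persisted. On $[kh+\tau',kh+\tau'+h)$, apply $v^*_\theta$ plus the minimum-energy input that removes the predicted deviation from $x^*_\theta$.

Suppose that there is no change in $[kh,t)$, where $t\ge kh+\tau'+h$. Then the prediction at $kh$ is exact, and all later decisions before $t$ predict zero deviation. Hence $x(t^-)=x^*_\theta(t)$, and the pending inputs equal $v^*_\theta$. Call such a time $t$ *settled*. Every quiet time in the statement is settled.

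If $kh+\tau'+h$ is not settled, there is a change in $[kh,kh+\tau'+h)$. Starting from the first grid time after that change, the dwell time guarantees a settled grid time no later than $kh+2\tau'+2h$.

Thus settled grid times have bounded gaps. By (15), each step multiplies the sum of $R$ and the sizes of the state and pending inputs by a bounded factor. This gives the bound. If $R=0$, everything is zero from the first settled grid time on. ∎

**Theorem 3.** *Under Assumptions 1 and 2, the common delay margin has the following properties.*

*(a) It is positive.*

*(b) If $\mathcal R$ has unique continuation, then $\tau^*\ge D$, and every decay rate is attainable by an adaptive pilot at every delay $\tau<D$.*

*(c) If $\mathcal R$ contains the plants $\pm1/(s-\lambda)$ for some $\lambda>0$, then $\tau^*\le D$.*

*Proof.* (a) Take a small delay $h<D/2$, and work in cycles $[t,t+2h)$, leaving the first cycle idle. At time $t$, choose any regime $\hat\theta$ that agrees with $\theta$ just before $t$. On $[t+h,t+2h)$, apply the minimum-energy input that brings this model from $x(t^-)$ to zero at the end of the cycle. The input is zero on the first half of every cycle.

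By (15), both $\|v\|_{L^1}$ and the model state are at most $ch^{1-N}|x(t^-)|$. If the cycle has no change, Taylor's theorem gives $|\theta-\hat\theta|\le ch^{N+1}$ on it. The norm of the state is then multiplied by at most $ch^2\le1/2$.

A cycle with a change multiplies the norm by at most $ch^{1-N}$. Two such cycles are separated by at least $D/(2h)-2$ cycles without a change. For small $h$ this gives (3).

(b) Choose $\tau'\in(\tau,D)$, and use Lemma 3 with $R=0$. The resulting pilot satisfies (3) at every rate, so Theorem 1 applies.

(c) If $\tau\ge D$, the input on $[kD,(k+1)D)$ is decided before time $kD$. The sign of the gain on this interval can therefore be chosen so that $|x((k+1)D)|\ge e^{\lambda D}|x(kD)|$. This contradicts (3). ∎

When both (b) and (c) apply, the margin is exactly $D$, whatever the size and speed of the gradual variation.

### B. Delay margin under gradual drift

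Without unique continuation, even slow and infinitely smooth drift can limit the delay. Let $(M_k)$ be a positive, logarithmically convex sequence with $M_0=1$. Take $\lambda,\mu>0$ and $D=\infty$, and let $\mathcal R$ consist of all plants

$$\dot x=\lambda x+b(t)v,\qquad\tfrac12\le b\le\tfrac32,\qquad|b^{(k)}|\le\mu M_k\quad(k\ge1).\tag{16}$$

The Denjoy–Carleman theorem [19, Ch. 19] concerns the algebra of functions satisfying $\|f^{(k)}\|_\infty\le c_f^{k+1}M_k$ for all $k$. If $\sum_kM_k/M_{k+1}=\infty$, the algebra is *quasi-analytic*, and a member that vanishes on an interval is zero. Otherwise it contains a nonzero function with compact support.

**Theorem 4.** *For the class (16), if $\sum_kM_k/M_{k+1}=\infty$, then $\tau^*=\infty$ for every $\mu$. Otherwise $\tau^*$ is finite for every $\mu$, and*

$$\tau^*=\frac1\lambda\ln\frac1\mu+O(1)\qquad\text{as }\mu\to0.$$

*Proof.* The first statement follows from Theorem 3(b). Assume that the series converges.

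**Step 1.** The upper bound is proved.

Square a nonzero compactly supported member of the algebra, then dilate, translate and normalize it. Convolution with the indicator of $[0,1]$ gives a function $\varphi\ge0$, supported in some interval $[0,m]$, with

$$\sum_{j\in\mathbb Z}\varphi(t-j)=1,\qquad|\varphi^{(k)}|\le cM_k.$$

For $\epsilon=\min(1/2,c_1\mu)$ and a suitable $c_1>0$, all the gains

$$b(t)=1+\epsilon\sum_{j\ge0}\kappa_j\varphi(t-j),\qquad\kappa_j=\pm1,$$

satisfy (16).

Suppose that an informed pilot stabilizes at a delay $\tau\ge m+1$, and take $x(0)=1$. Define

$$V_j=\int_0^\infty e^{-\lambda t}\varphi(t-j)v(t)\,dt,\qquad Z_k=1+\sum_{0\le j<k}(1+\epsilon\kappa_j)V_j.$$

Since $v=0$ on $[0,m]$, the limit of $Z_k$ equals the limit of $e^{-\lambda t}x(t)$, which is zero. Thus

$$Z_k=-\sum_{j\ge k}(1+\epsilon\kappa_j)V_j.\tag{17}$$

Let $S$ be the supremum of $e^{\lambda k}|Z_k|$ over all $k\ge0$ and all sign sequences. Then $S\ge1$, and $S<\infty$ by (17) and the uniform bound on $v$.

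Put $l=\lfloor\tau-m\rfloor\ge1$. Reversing $\kappa_j$ leaves the pilot's data on $[0,j]$ unchanged. It therefore leaves $V_i$ unchanged for $i\le j+l$, and changes $Z_{j+l}$ by $2\epsilon|V_j|$ in magnitude. Hence $\epsilon|V_j|\le Se^{-\lambda(j+l)}$. Substitution into (17) gives

$$S\le\frac{2e^{-\lambda l}}{\epsilon(1-e^{-\lambda})}\,S.$$

It follows that $\tau\le\lambda^{-1}\ln(1/\epsilon)+O(1)$.

**Step 2.** The lower bound is proved.

At each integer time $k\ge0$, choose the constant input $v_k$ on $[k+\tau,k+\tau+1)$ for which

$$x(k)+b(k)\int_k^{k+\tau+1}e^{\lambda(k-s)}v(s)\,ds=0.\tag{18}$$

Combining (18) at times $k$ and $k+1$ with the plant equation gives

$$b(k+1)\,v_{k+1}\int_{k+\tau+1}^{k+\tau+2}e^{\lambda(k-s)}ds=\int_k^{k+\tau+1}e^{\lambda(k-s)}\big[b(k)-b(\min(s,k+1))\big]v(s)\,ds.$$

The bracket is at most $\mu M_1$ in magnitude. Hence

$$|v_{k+1}|\le c\mu e^{\lambda\tau}\sup_{[k,k+\tau+1)}|v|,$$

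with $c$ independent of $\mu$ and $\tau$. If $c\mu e^{\lambda\tau}\le1/2$, then $v$ decays exponentially, and so does $x$ by (18). Thus $\tau^*\ge\lambda^{-1}\ln(1/\mu)-O(1)$. ∎

### C. Recovery of the crossover model

Call $\mathcal R$ *uniformly minimum phase* if each regime has an index $\rho$ with $b_1=\dots=b_{\rho-1}=0$ and $|b_\rho|\ge c>0$, and if the zero dynamics are exponentially stable, with constants common to all regimes. The index $\rho$ and the sign of $b_\rho$ may differ between regimes.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal R$ be uniformly minimum phase with unique continuation. Let $\tau=\tau_m<D$. For every $\varepsilon>0$, an adaptive pilot with delay $\tau$ satisfies (10) and (11) with $\gamma=0$ and $\sigma=\tau+\varepsilon$.*

*Proof.* Let $h$ be small, with $\tau$ a multiple of $h$, and put $\tau'=\tau+h$. Let $y^*$ be the convolution of $y_m$ with a smooth probability density supported in $[2h,3h]$. Since $y_m$ is bounded and Lipschitz, $|y^*-y_m|\le ch$, and every derivative of $y^*$ is bounded. At time $t$, equation (1) determines $y_m$ up to $t+\tau$, and hence $y^*$ up to $t+\tau'+h$.

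For each regime, let the first $\rho$ components of $x^*_\theta$ be $y^*$ and its derivatives, and put

$$v^*_\theta=\big((y^*)^{(\rho)}-(Ax^*_\theta)_\rho\big)/b_\rho.$$

The remaining components, started from rest, solve the zero dynamics with a bounded forcing term. These solutions are therefore uniformly bounded.

Lemma 3 gives an informed pilot with error at most $ch$ at all $(\tau+3h)$-quiet times $t\ge\tau+3h$. Also $\tau<\tau^*$ by Theorem 3(b). For small $h$, Theorem 2 with $\varepsilon/2$ gives the result. ∎

**Remark 3.** The recovery time cannot in general be reduced to $\tau$, even by an informed pilot. Suppose that the plant $1/s$ either persists or becomes $2/s$ at a late time $t_0$. The input up to $t_0+\tau$ is the same in both cases, so the output increment over this interval is doubled in the second. An error bound $\gamma$ at $\tau$-quiet times then forces $|y_m(t_0+\tau)-y_m(t_0)|\le6\gamma$. For a sinusoidal reference whose period does not divide $\tau$, this bounds $\gamma$ away from zero.

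## VI. SUMMARY

For compact classes of piecewise smooth, pointwise controllable and observable single-input single-output linear plants, with a dwell time and a known reset rule, adaptive and fully informed pilot models have the same delay margin. Below this margin, informed decay rates and crossover tracking errors can be approached from noisy output measurements, at an arbitrarily small cost in delay. The margin is evaluated for sudden changes between regimes with unique continuation, and for a first order plant with a drifting gain, where quasi-analyticity decides whether it is finite.

The tracking guarantees hold to an arbitrary prescribed accuracy and do not assert convergence to zero. They use separate measurements of the reference and the output. The results set the limits for every causal pilot model in this setting, and make no claim that human operators attain them.
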